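# A Convexity Proof of Local Existence and Uniqueness for Penalized Least Squares in Smoothing Spline Nonlinear Regression

Claude

*Autonomous unpublished manuscript*

## 1 The Model

Consider the smoothing spline nonlinear nonparametric regression model of Ke and Wang (2004a),

$$y_i=\eta(g_0;x_i)+\epsilon_i,\quad i=1,\cdots,n. \tag{1}$$

Here $g_0=(g_{10},g_{20})$ is a pair of unknown functions, $\eta$ is known, the design points are drawn from a distribution $F$, and the errors are independent $N(0,\sigma^2)$. For $g=(g_1,g_2)$ and $\lambda_1,\lambda_2>0$, the penalized least squares criterion and its population version are

$$l_{n\lambda}(g)=\frac1n\sum_{i=1}^n(y_i-\eta(g;x_i))^2+\lambda_1J_1(g_1)+\lambda_2J_2(g_2), \tag{2}$$

$$l_{\lambda}(g)=\int(\eta(g_0;x)-\eta(g;x))^2dF(x)+\lambda_1J_1(g_1)+\lambda_2J_2(g_2). \tag{3}$$

Theorems 2 and 3 of Ke and Wang (2004b), henceforth KW, assert that each criterion has a unique critical point near its linear approximation when certain linearization constants tend to zero. Their method comes from Cox and O'Sullivan (1990) and O'Sullivan (1990), and Shi, Yu, Liu and Wang (2019) adapt it to density models. KW eliminate one function by Schur complements, expand twice by a bivariate Taylor formula, and verify a contraction, once for each criterion.

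In this note one short argument handles both criteria. When the constants are small, the criterion is strongly convex on a product of two balls, so it has a unique minimizer there. If the Newton step from this minimizer stays in the set, the step must be zero, since otherwise it would point downhill. We need no block elimination, no formulas for third derivatives and no fixed point theorem. We also learn that the critical point is a minimizer, which KW announce but do not prove.

The two theorems are false as printed, and we prove them with two corrections. Existence of a critical point requires an added condition that balances the errors in the two functions. For (2), one of the constants must include a term that KW omit. Section 5, which the proofs do not use, shows that neither correction can be dropped. Uniqueness is local throughout, as it is in the proofs of KW. The constant 4 in their error bounds improves to 2.

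## 2 Some Assumptions

We use only the following parts of the setting of KW. They are in force in all three theorems.

**Assumption A.1** (Spaces and penalties) For $j=1,2$:

(i) $\mathcal H_j$ is a real Hilbert space and $J_j(g_j)=\langle g_j,W_jg_j\rangle$, with $W_j$ bounded, self-adjoint and nonnegative.

(ii) For a fixed $\alpha\in(0,1]$ and $0\le b\le\alpha$, there are Hilbert spaces $\mathcal H_{bj}$ with norms $\|\cdot\|_b$ and continuous inclusions $\mathcal H_j\subset\mathcal H_{\alpha j}\subset\mathcal H_{bj}$.

KW build these spaces from the eigenvalues of the penalties, but only the inclusions matter here. Give $\mathcal H=\mathcal H_1\times\mathcal H_2$ the sum of the two inner products. Give $X_b=\mathcal H_{b1}\times\mathcal H_{b2}$ the norm $\|u\|_b=\|u_1\|_b+\|u_2\|_b$.

**Assumption A.2** (Smoothness) On an open neighbourhood $\mathcal N\subset X_\alpha$ of $g_0$, $\eta$ has three continuous Fréchet derivatives, both for each $x$ and as a map into $\mathcal L_2(F)$.

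We represent a bounded linear functional on $X_\alpha$ by the Riesz representer of its restriction to $\mathcal H$. Gradients therefore lie in $\mathcal H$. Likewise, a bounded symmetric bilinear form on $X_\alpha$ gives a bounded operator from $X_\alpha$ to $\mathcal H$ that is self-adjoint on $\mathcal H$. Define

$$\langle u,U(g)v\rangle=\int D\eta(g;x)u\;D\eta(g;x)v\,dF(x),$$

$$W_\lambda u=(\lambda_1W_1u_1,\lambda_2W_2u_2),\qquad G(g)=U(g)+W_\lambda.$$

**Assumption A.3** (Invertibility) At each point $c$ about which we linearize, $G(c)$ is invertible on $\mathcal H$.

KW invert the diagonal blocks of $G$ and their Schur complements, which implies A.3. Their recurring expression $G_{11}^{-1}(z_1-U_{12}G_2^{-1}z_2)$ is the first component of $G^{-1}z$, and its counterpart is the second. (In their definition of $G_{22}$, read $G_1^{-1}$ for $G_2^{-1}$.)

## 3 Linearizations

In this section we treat (2) and (3) together. Half of either criterion has the form

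$$Q(g)=L(g)+\tfrac12\langle g,W_\lambda g\rangle,\quad g\in\mathcal N\cap\mathcal H,$$

where $L$ has three continuous derivatives on $\mathcal N$. The gradient of $Q$ is $Z(g)=\nabla L(g)+W_\lambda g$.

Fix a center $c\in\mathcal N$, write $U=U(c)$ and $G=G(c)$, and define the Newton map $\Phi=(\Phi_1,\Phi_2):\mathcal N\to\mathcal H$ by

$$\Phi(g)=G^{-1}(Ug-\nabla L(g)). \tag{4}$$

For $g\in\mathcal N\cap\mathcal H$ this equals $g-G^{-1}Z(g)$. The form (4) also makes sense where the penalty is infinite, as it may be at $g_0$. We have

$$D\Phi(g)=G^{-1}(U-D\nabla L(g)),\qquad D^2\Phi(g)=-G^{-1}D^2\nabla L(g). \tag{5}$$

The linear approximation to the root of $Z$ is $\bar g=\Phi(c)$. Let

$$d_j=\|\bar g_j-c_j\|_\alpha,\qquad S=\{g\in X_\alpha:\|g_j-c_j\|_\alpha\le2d_j,\ j=1,2\}.$$

For $i,j,k\in\{1,2\}$ and $0\le b\le\alpha$, let

$$E_{ij}(b)=\sup_u\|D\Phi_i(c)u\|_b,\qquad K_{ijk}(b)=\sup_{g\in\mathcal N}\sup_{u,v}\|D^2\Phi_i(g)uv\|_b,$$

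where $u$ and $v$ are unit vectors in the $j$th and $k$th factors of $X_\alpha$. Put

$$m_{ij}(b)=E_{ij}(b)+K_{ij1}(b)d_1+K_{ij2}(b)d_2,\qquad r_j(b)=m_{1j}(b)+m_{2j}(b).$$

The balance condition is

$$m_{i1}(\alpha)d_1+m_{i2}(\alpha)d_2\le d_i/2,\quad i=1,2. \tag{6}$$

**Theorem 1** *Suppose that $S\subset\mathcal N$ and $r_1(\alpha),r_2(\alpha)<1/2$.*

*(a) $Q$ has a unique minimizer $\hat g$ on $S\cap\mathcal H$, and no other point of this set is a root of $Z$.*

*(b) $Z(\hat g)=0$ if and only if $\Phi(\hat g)\in S$. This is the case when (6) holds.*

*(c) If $Z(\hat g)=0$, then $\|\hat g-\bar g\|_b\le2r_1(b)d_1+2r_2(b)d_2$ for $0\le b\le\alpha$.*

[Proof] For $g\in S$, the mean value inequality on the segment from $c$ to $g$ gives

$$\|D\Phi_i(g)u\|_b\le\sum_j\Big[E_{ij}(b)+\sum_kK_{ijk}(b)\|g_k-c_k\|_\alpha\Big]\|u_j\|_\alpha. \tag{7}$$

We first prove convexity. Since $G$ is self-adjoint, nonnegative and invertible, the inner product $\langle u,Gv\rangle$ defines an equivalent norm $\|\cdot\|_G$ on $\mathcal H$. Fix $g\in S\cap\mathcal H$ and let $T=D\Phi(g)$. By (7), the norm of $T$ on $X_\alpha$ is at most $q=2\max_jr_j(\alpha)<1$. As $T$ is also bounded from $X_\alpha$ to $\mathcal H$,

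$$\|T^pu\|_G\le C\|T^{p-1}u\|_\alpha\le C'q^{p-1}\|u\|_G,\quad u\in\mathcal H,$$

with $C$ and $C'$ independent of $p$. By (5), $GT$ is self-adjoint, so $T$ is self-adjoint for the new inner product. Hence $\|T\|_G=\|T^p\|_G^{1/p}$, and letting $p\to\infty$ gives $\|T\|_G\le q$. The Hessian of $Q$ is $DZ(g)=G(I-T)$, so

$$\langle u,DZ(g)u\rangle\ge(1-q)\|u\|_G^2. \tag{8}$$

Thus $Q$ is continuous and strongly convex on $S\cap\mathcal H$, which is closed and convex in $\mathcal H$ and contains $\bar g$. Such a function is bounded below and its minimizing sequences are Cauchy, so it has exactly one minimizer. By convexity, any root of $Z$ in the set is a minimizer. This proves (a).

Now integrate (7) along $c+\tau(\hat g-c)$, $0\le\tau\le1$, with $u=\hat g-c$. The bracket is at most $E_{ij}(b)+2\tau\sum_kK_{ijk}(b)d_k$, whose integral is $m_{ij}(b)$. Therefore

$$\|\Phi_i(\hat g)-\bar g_i\|_b\le2m_{i1}(b)d_1+2m_{i2}(b)d_2. \tag{9}$$

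If $Z(\hat g)=0$, then $\Phi(\hat g)=\hat g\in S$, and summing (9) over $i$ gives (c).

Conversely, suppose that $\Phi(\hat g)\in S$. The segment from $\hat g$ to $\Phi(\hat g)$ lies in $S\cap\mathcal H$, so minimality gives

$$0\le\langle Z(\hat g),\Phi(\hat g)-\hat g\rangle=-\|G^{-1}Z(\hat g)\|_G^2,$$

and $Z(\hat g)=0$. Finally, (6) and (9) give $\|\Phi_i(\hat g)-\bar g_i\|_\alpha\le d_i$, and hence $\Phi(\hat g)\in S$. This proves (b). ∎

The transfer of a norm bound through the powers of a symmetric operator is due to Krein (1947) and Lax (1954). The last step is the familiar descent property of the Gauss–Newton direction. Spokoiny (2025) obtains related expansions for problems that are assumed to be convex, whereas here convexity is deduced.

The closest abstract result we know is Theorem 2.12 of van den Berg, Breden and Sheombarsing (2023), a contraction theorem on a product of balls. Our (6) is their inequality (17) with radii $2d_j$. Under (6), their argument would also produce a root from (7). One would still need the convexity step to know that the root is a minimizer, and that step makes the contraction unnecessary.

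The proof above remains valid if the $d_j$ are replaced by upper bounds, with $S$, $m_{ij}$ and $r_j$ recomputed. If one bound is used for both functions, (6) follows from $r_1(\alpha)+r_2(\alpha)\le1/2$.

## 4 Existence and Uniqueness

We now apply Theorem 1 twice. Write $L_0$, $Z_\lambda$ for the loss and gradient belonging to (3), and $L_n$, $Z_{n\lambda}$ for those belonging to (2). Differentiation gives $D\nabla L_0(g)=U(g)+R(g)$, where

$$\langle u,R(g)v\rangle=\int(\eta(g;x)-\eta(g_0;x))\,D^2\eta(g;x)uv\,dF(x).$$

First take $L=L_0$ and $c=g_0$, and write $\bar g_\lambda$ for $\bar g$. Since $R(g_0)=0$, every $E_{ij}$ vanishes.

The quantities $\bar g_\lambda$, $d_j$ and $S$ are those of KW. Their $K_{i1},\cdots,K_{i4}$ are our $K_{i11},K_{i12},K_{i21},K_{i22}$, with a further supremum over the point at which $G$ is evaluated. So our $r_j$ are at most theirs, and the theorem below holds with their constants too. (In their definitions of $r_2$ and $r_{n2}$ we take the $d$'s in the norm $\|\cdot\|_\alpha$, as their proofs do.)

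**Theorem 2** *Suppose that $d_j\to0$ and $r_j(\alpha)\to0$, $j=1,2$, as $\lambda_1,\lambda_2\to0$. For all small enough $\lambda_1,\lambda_2$ the following hold.*

*(a) $l_\lambda$ has a unique minimizer $g_\lambda$ on $S\cap\mathcal H$, and no other point of this set is a root of $Z_\lambda$. If (6) holds, then $Z_\lambda(g_\lambda)=0$.*

*(b) If $Z_\lambda(g_\lambda)=0$, then $\|g_\lambda-\bar g_\lambda\|_b\le2r_1(b)d_1+2r_2(b)d_2$ for $0\le b\le\alpha$.*

*Condition (6) holds for all small enough $\lambda_1,\lambda_2$ if $d_1/d_2$ and $d_2/d_1$ are bounded.*

[Proof] Eventually $S\subset\mathcal N$ and $r_j(\alpha)<1/2$, so Theorem 1 applies. With $\kappa=\max(d_1/d_2,d_2/d_1)$, the left side of (6) is at most $\kappa(r_1(\alpha)+r_2(\alpha))d_i$, which gives the last assertion. ∎

Next take $L=L_n$, $\lambda=\lambda_n$ and $c=g_{\lambda_n}$. Denote the resulting quantities by $\bar g_n$, $d_{nj}$, $r_{nj}$ and $S_n$. By (5), the $E_{ij}$ are now the norms of the blocks of

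$$G^{-1}(A(c)+R(c)),\qquad A=D\nabla L_n-D\nabla L_0.$$

The constants $E_{2i,n}$ and $E_{3i,n}$ of KW bound blocks $(i,1)$ and $(i,2)$ of $G^{-1}A$ only. The omitted term is $R(g_{\lambda_n})$, which need not vanish. Once $A$ is replaced by $A+R$ in their definitions, their $r_{nj}$ again dominate ours.

**Theorem 3** *Let $\lambda_n\to0$. Let the centers $g_{\lambda_n}$ be those of Theorem 2, or any points whose distance from the complement of $\mathcal N$ is bounded away from zero. Suppose that $d_{nj}\xrightarrow{p}0$ and $r_{nj}(\alpha)\xrightarrow{p}0$, $j=1,2$. With probability tending to one the following hold.*

*(a) $l_{n\lambda_n}$ has a unique minimizer $\hat g_n$ on $S_n\cap\mathcal H$, and no other point of this set is a root of $Z_{n\lambda_n}$. If (6) holds for the sample quantities, then $Z_{n\lambda_n}(\hat g_n)=0$.*

*(b) If $Z_{n\lambda_n}(\hat g_n)=0$, then $\|\hat g_n-\bar g_n\|_b\le2r_{n1}(b)d_{n1}+2r_{n2}(b)d_{n2}$ for $0\le b\le\alpha$.*

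*Condition (6) holds with probability tending to one if $d_{n1}/d_{n2}$ and $d_{n2}/d_{n1}$ are bounded in probability.*

[Proof] The centers of Theorem 2 converge to $g_0$. So in either case, for large $n$, $\mathcal N$ contains a ball of fixed radius about $g_{\lambda_n}$. The event that $S_n\subset\mathcal N$ and $r_{n1}(\alpha),r_{n2}(\alpha)<1/2$ therefore has probability tending to one. Apply Theorem 1 to each sample in this event. The last assertion follows as in Theorem 2, with $\kappa=O_p(1)$. ∎

For the centers of Theorem 2, one may instead keep the operator $A$ of KW and linearize with $U(c)+R(c)$ in place of $U(c)$. Theorem 1 used only that $U$ comes from a bounded symmetric form and that $G$ is positive and invertible. For this choice, (8) supplies the latter.

## 5 Some Counterexamples

In this section $x$ is uniform on $(0,1)$ and independent of the errors, $\sigma>0$, $\alpha=1$, and

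$$e_\nu(x,t)=\sqrt2\cos(2\pi\nu x-t).$$

Each $\mathcal H_j$ is $\mathbb R$ or $\ell^2$, and $J_j$ is the squared norm. Any compact injection into $\mathcal L_2$ then generates a scale as in KW, with $\|\cdot\|_1$ equivalent to the usual norm. In every example, $g_0$ is the only critical point of $L_0$ in $\mathcal N$, and $\eta$ and each of its derivatives in $x$ are bounded on $\mathcal N$. Thus the standing assumptions of KW hold.

**Example 1** (Condition (6) cannot be dropped) Take $\mathcal H=\mathbb R^2$, $g_0=(0,1)$, $\mathcal N=g_0+(-\frac12,\frac12)^2$ and

$$\eta=g_1e_1(x,0)+(1+g_1)(g_2-1).$$

Then $U(g_0)=I$ and $Z_\lambda(g_0)=(0,\lambda_2)$, so $d_1=0$ and $d_2=O(\lambda_2)$. Since $\det U(g)=(1+g_1)^2\ge1/4$, the constants $K$ of KW are bounded, and the hypotheses of their Theorem 2 hold. But on $S$ we have $g_1=0$ and

$$Z_\lambda=((g_2-1)^2,\ g_2-1+\lambda_2g_2)\neq0.$$

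For the sample criterion, take $g_0=0$, $\mathcal N=(-\frac12,\frac12)^2$, $\lambda_1=\lambda_2=\lambda=n^{-1/4}$ and

$$\eta=g_1^2e_1(x,0)+(1+g_1)g_2.$$

Here $g_\lambda=0$, $R(0)=0$, $G(0)$ is diagonal and $Z_{n\lambda}(0)=(0,-\bar y)$. Hence $d_{n1}=0$ and $d_{n2}=O_p(n^{-1/2})$. Uniformly on $\mathcal N$ we have $G^{-1}=O(1/\lambda)$, $A=O_p(n^{-1/2})$ and $D^2\nabla L_n=O_p(1)$. So the $r_{nj}$, ours and those of KW, are $O_p(n^{-1/4})$. On $S_n$,

$$Z_{n\lambda}=((g_2-\bar y)g_2,\ g_2-\bar y+\lambda g_2).$$

This can vanish only if $\bar y=0$, which has probability zero.

**Example 2** (Enlarging $S$ does not help) Under the hypotheses of KW's Theorem 2, there may be no root anywhere in $\mathcal N$. Take $\mathcal H=\ell^2\times\mathbb R$ and write $g=(h,1+k)$. Let $g_0=(0,1)$ and $\mathcal N=\{\|h\|<1,\ |k|<\frac12\}$. For $\nu\ge1$ put $s_\nu=2^{-\nu}$, $t_\nu=h_\nu/s_\nu^2$ and $a_\nu=s_\nu^{11}$, and let $w=1+\langle a,h\rangle\in(\frac12,\frac32)$. Define

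$$\eta=kw+\sum_\nu s_\nu^7\arctan(t_\nu)\,e_\nu(x,t_\nu).$$

The series converges uniformly together with three derivatives in $g$, and

$$2L_0=k^2w^2+\sum_\nu s_\nu^{14}\arctan^2t_\nu.$$

We first check the hypotheses. We have $G(g)=\mathrm{diag}(\Delta,\lambda_2)+z\otimes z$, where $z=(ka,w)$ and $\Delta$ is diagonal with entries

$$\lambda_1+s_\nu^{10}\{(1+t_\nu^2)^{-2}+\arctan^2t_\nu\}\ge s_\nu^{10}/4.$$

Since $G(g_0)$ is diagonal and $Z_\lambda(g_0)=(0,\lambda_2)$, we get $d_1=0$ and $d_2=O(\lambda_2)$. The constants multiplying $d_1$ in $r_j$ are finite for each $\lambda$. Those multiplying $d_2$ involve derivatives of $\partial_k\nabla L_0=(2kwa,w^2)$, which have the form $(\beta a,\beta')$ with $\beta,\beta'$ bounded.

At any point of $\mathcal N$, $G^{-1}(\beta a,\beta')=(\theta\Delta^{-1}a,\theta')$, where, with $\mu=\langle a,\Delta^{-1}a\rangle$,

$$\begin{pmatrix}1+k^2\mu&kw\\ kw\mu&\lambda_2+w^2\end{pmatrix}\begin{pmatrix}\theta\\ \theta'\end{pmatrix}=\begin{pmatrix}\beta\\ \beta'\end{pmatrix}.$$

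The coordinates of $\Delta^{-1}a$ are at most $4s_\nu$. For $\lambda_2\le1$ the matrix has bounded entries and determinant at least $w^2\ge1/4$. So the $r_j$ of KW are $O(\lambda_2)$, uniformly in $\lambda_1$.

Now let $\lambda_1=s_\nu^{12}$ and $\lambda_2=9s_\nu^{1/2}$, with $\nu\ge7$. At a root in $\mathcal N$, the equation $kw^2+\lambda_2(1+k)=0$ forces $|k|\ge\lambda_2/4$. The $\nu$th coordinate of the first component of $Z_\lambda$ is then

$$k^2ws_\nu^{11}+s_\nu^{12}\frac{\arctan t_\nu}{1+t_\nu^2}+\lambda_1h_\nu\ge\Big(\frac{81}{32}-2\Big)s_\nu^{12}>0,$$

a contradiction.

**Example 3** (The term $R$ cannot be dropped, and uniqueness is only local) Take $\mathcal H=\mathbb R^2$, $g_0=(2\pi,2\pi)$, $\mathcal N=(\pi,3\pi)^2$, $\lambda_1=\lambda_2=\lambda=n^{-1/8}$ and

$$\eta=e_1(x,g_1)+e_2(x,g_2).$$

Then $U\equiv I$, and $Z_\lambda$ has components $\sin g_j+\lambda g_j$. So $g_\lambda=(\gamma,\gamma)$ with $2\pi-\gamma\sim2\pi\lambda$, and $R(g_\lambda)=(\cos\gamma-1)I$ has exact order $n^{-1/4}$.

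The difference $Z_{n\lambda}-Z_\lambda$ is a trigonometric polynomial in $g$ of fixed degree whose coefficients are centered sample means. It and its derivatives are therefore $O_p(n^{-1/2})$ uniformly. Moreover, $\sqrt nZ_{n\lambda}(g_\lambda)$ tends in law to $N(0,\sigma^2I)$, because the part not involving the errors has mean zero and variance $O(\lambda^2)$. Thus both $d_{nj}$ have exact order $n^{-1/2}$ in probability, and our $r_{nj}$ are $O_p(n^{-1/4})$. By Theorem 3, $\hat g_n$ is a root with probability tending to one, and $\hat g_n-g_\lambda$ has exact order $n^{-1/2}$.

The $r_{nj}$ of KW omit $R$ and are $O_p(n^{-1/2})$, so their error bound is $O_p(n^{-1})$. With probability tending to one, a root obeying that bound would lie in $S_n$ and so equal $\hat g_n$. However,

$$\hat g_n-\bar g_n=\Phi(\hat g_n)-\Phi(g_\lambda)=\frac{1-\cos\gamma}{1+\lambda}(\hat g_n-g_\lambda)+O_p(n^{-1})$$

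has exact order $n^{-3/4}$. Their Theorem 3(b) therefore fails, although (6) holds.

Finally, the $j$th component of $Z_\lambda$ is asymptotic to $(\pi-1)\lambda>0$ at $g_j=\pi+\lambda$, and to $(\pi-5)\lambda<0$ at $g_j=\pi+5\lambda$. With probability tending to one, $Z_{n\lambda}$ has the same signs. Then $l_{n\lambda}$ attains its maximum over $[\pi+\lambda,\pi+5\lambda]^2$ at an interior point, which is a second root in $\mathcal N$.
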